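# Approximate K-Nearest Neighbors on Disk at Additive Cost via Coded Hash Buckets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gionis, Indyk and Motwani showed that locality-sensitive hashing finds one approximate near neighbor among $n$ points with $O(l)$ block reads, where $l\approx(n/B)^\rho$ and a block holds $B$ points. When $K$ neighbors are wanted, the same points come back from many hash tables, and the cost of the search is multiplied by a factor growing with $K$. We show that the two costs can be added instead. Each bucket is also stored as a polynomial, from which a query reads only as many coefficients as it has points left to learn. For every sensitive hash family this gives $O(l\log 2K+K/B)$ expected block reads, with constant success probability. For $c$-approximate $K$-nearest neighbors among integer points under the $l_1$ norm, with $c>1$ and $\varepsilon>0$ fixed, we reduce the search term to $(n/B)^{1/(2c-1)+\varepsilon}$ times logarithmic factors. We obtain the whole data-dependent space–time trade-off in this additive form. The bounds count block reads, not processor time, and assume that the answer fits in main memory.

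## 1 Introduction

A similarity query seldom asks for just one object. A user of an image database wants a page of matches, and a classifier wants enough neighbors to take a vote. If a disk block holds $B$ points, fetching $K$ of them takes about $K/B$ reads even when their location is known. One would like to pay this amount plus the cost of a single search.

Gionis, Indyk and Motwani [10] gave a hashing algorithm for this problem and analyzed it for $K=1$. Let $m=\lceil n/B\rceil$. Their Theorem 1 turns a hash family with exponent $\rho$ into an index of $l\approx m^\rho$ tables, occupying $O(lm)$ blocks, which returns one approximate near neighbor in $O(l)$ reads. For the $l_1$ norm and approximation factor $c$ they get $\rho=1/c$. Data-dependent hashing has since lowered the main-memory exponent to $1/(2c-1)$ [4] and extended it to a space–time trade-off [3].

For larger $K$ the obstacle is duplication. Suppose that $K-1$ points almost coincide with the query, one more lies at the search radius, and the rest lie just beyond $c$ times that radius. Many tables are needed to catch the $K$th neighbor, and each of them delivers the first $K-1$ again. Retuning the hash length, as Ahle, Aumüller and Pagh [1] do, gives time $O(K(n/K)^\rho)$. On disk this corresponds to

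$$(K/B)\,(n/K)^\rho \tag{1}$$

reads for $K\ge B$. Earlier improvements on this product need special hash families or much more space (see Section 5).

We leave the duplicates in the buckets and avoid reading them. The query can work out which of the points it already holds belong to a bucket, and hence the number $u$ of points it lacks. If the bucket is stored as a polynomial with one linear factor per point, then $u$ coefficients determine the missing points, whichever they are. This device comes from set reconciliation [12]. We use it to prove two results.

- **Every sensitive family (Theorem 1).** Under the hypothesis of [10], we return $K$ approximate near neighbors, or a smaller set that includes all the near neighbors. For constant success probability this takes $O(l\log 2K+K/B)$ expected reads and $O(lm\log 2K)$ blocks. Up to the logarithmic factor, the resources that [10] spends on one neighbor suffice for $lB$ of them.

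- **The $l_1$ and $l_2$ norms (Theorems 2 and 3).** Let the points have bounded integer coordinates. Fix $p\in\{1,2\}$, $c>1$, $\varepsilon>0$, and $\rho_q,\rho_u\ge0$ with
$$c^p\sqrt{\rho_q}+(c^p-1)\sqrt{\rho_u}\ \ge\ \sqrt{2c^p-1}. \tag{2}$$
One index of expected size $\tilde O(m^{1+\rho_u+\varepsilon})$ blocks answers a $c$-approximate $K$-nearest neighbor query, for any $K$, in $\tilde O(m^{\rho_q+\varepsilon})+3K/B$ expected reads, with probability at least $3/4$. Here $\tilde O$ hides logarithms of $n$, the dimension and the coordinate range.

For example, take $l_1$, $c=2$ and $K=Bm^{1/3}$. The product (1) is $m^{2/3}$ with the exponent of [10], and would be $m^{5/9}$ with the exponent of [4]. Our bound is $\tilde O(m^{1/3+\varepsilon})$, and the output alone fills $m^{1/3}$ blocks.

Condition (2) is the trade-off of [3], so we claim no new exponent for $K=1$. The improvement is in the dependence on $K$, which becomes additive and is optimal up to a constant factor. It concerns block reads, the measure analyzed in [10]. We do not obtain an additive bound on processor time.

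Section 2 fixes the model. Section 3 describes coded buckets and treats arbitrary sensitive families. Section 4 constructs data-dependent buckets. Section 5 discusses earlier work, and Section 6 lists open questions.

## 2 Preliminaries

The database $P$ consists of $n\ge2$ distinct points of a metric space. Each point is a string of $w$ bits, which we also regard as an element of the field with $2^w$ elements. A block holds $B$ field elements, where $1\le B\le n$. An address or a counter takes $O(1)$ field elements. Throughout, $m=\lceil n/B\rceil$.

The cost of a query is the number of blocks it reads. Computation in main memory, including real arithmetic, is not charged. Main memory holds the hash functions and other random choices that do not depend on the data. Apart from these, our queries keep $O(t+B+\log m)$ points, where $t$ is the number of points collected. Probabilities and expectations refer to the construction of the index, for an arbitrary fixed query.

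Given a query $q$ and radii $r_1<r_2$, call a point of $P$ *near* if it is within $r_1$ of $q$, *acceptable* if it is within $r_2$, and *far* if it is not acceptable.

**Definition 1 ($(r_1,r_2,K)$-Neighbor problem)** *Given $q$ and $K$, return a set $A$ of acceptable points such that either $|A|=K$, or $|A|<K$ and $A$ contains every near point.*

The case $K=1$ is the problem solved by Theorem 1 of [10]. The case $K=n$ is approximate range reporting.

**Definition 2 ($c$-approximate $K$-NNS [10])** *Let $d_i$ be the distance from $q$ to its $i$th nearest point in $P$. Return distinct points $x_1,\dots,x_K\in P$ such that $x_i$ is within $c\,d_i$ of $q$ for every $i$.*

**Definition 3 ([11])** *A distribution over hash functions is $(r_1,r_2,p_1,p_2)$-sensitive if two points at distance at most $r_1$ collide with probability at least $p_1$, and two points at distance more than $r_2$ collide with probability at most $p_2$.*

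We assume $0<p_2<p_1<1$ and write $\rho=\ln(1/p_1)/\ln(1/p_2)$.

## 3 The Algorithm

We separate the choice of the buckets from the way in which they are stored. The following definition lists what the storage scheme needs.

**Definition 4** *An $(l,s)$-cover for radii $r_1<r_2$ consists of a random collection of subsets of $P$, called buckets, a directory on disk, and a procedure that lists some of the buckets for a given query. The number of directory blocks plus $\sum_S(1+|S|/B)$, summed over all buckets $S$, has expectation at most $s$. For every query the following hold.*

**P1** *Each near point lies in some listed bucket with probability at least $1/2$.*

**P2** *In expectation, at most $l$ buckets are listed, at most $l$ directory blocks are read, and the listed buckets contain at most $lB$ far points, counted with multiplicity.*

**P3** *When a bucket is listed, the query can decide without further reads whether a given point of $P$ belongs to it.*

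No limit is placed on the number of acceptable points in the listed buckets, or on how often they repeat.

### 3.1 Coded Buckets

For a set $S$ of points, define over our field the polynomial

$$E_S(z)=\prod_{x\in S}(1-xz)=1+e_1z+\dots+e_{|S|}z^{|S|}.$$

For each bucket $S$ we store its size, the plain list of its points, and the list $e_1,\dots,e_{|S|}$. Each list occupies consecutive blocks. An $(l,s)$-cover then takes $O(s)$ blocks in expectation.

**Fact 1** *Let $S'\subseteq S$ and $u=|S|-|S'|$. Then $S'$, $u$ and $e_1,\dots,e_u$ determine $S\setminus S'$.*

**Proof:** We have $E_S=E_{S'}E_{S\setminus S'}$. The polynomial $E_{S'}$ has constant term 1, so it is invertible modulo $z^{u+1}$. We can therefore compute $E_{S\setminus S'}$ modulo $z^{u+1}$. This is the whole polynomial, since its degree is at most $u$. The missing points are the roots of $z^uE_{S\setminus S'}(1/z)=\prod_{x\in S\setminus S'}(z-x)$. □

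The query algorithm appears in Figure 1. It decodes a bucket if it already knows at least half of it, and scans the bucket otherwise. The plain list lets it stop early in a very large bucket.

```
Algorithm Collect
Input   a query q, a number K, a sequence of listed buckets
Output  a set A of acceptable points
A ← ∅
Foreach listed bucket S
    Read |S|, compute S ∩ A by P3, and set u ← |S| − |S ∩ A|
    If u ≤ |S ∩ A|
        Read e_1, ..., e_u and recover S \ A by Fact 1
    Else
        Scan the plain list of S, one block at a time
    Add each acceptable point to A as it is obtained,
        and halt as soon as |A| = K
Return A
```

Figure 1: Query algorithm for coded buckets.

### 3.2 Analysis of Coded Buckets

The accounting is deterministic. For later use, we allow the radius $r_2$ to increase between buckets. Points already in $A$ then remain acceptable.

**Lemma 1** *Suppose that Collect handles $\nu$ buckets containing $F$ far points in all, counted with multiplicity, and returns $A$. Then it reads at most*

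$$O(\nu)+\frac{2F+3|A|}{B}$$

*bucket blocks. If $|A|<K$, then $A$ contains every point that was acceptable when a bucket containing it was handled.*

**Proof:** Consider a bucket $S$ in which the algorithm does not halt. Let it contain $f$ far points and $a$ acceptable points that are not yet in $A$. All points of $A$ are acceptable, so $u=a+f$. Decoding reads $u$ field elements. Scanning occurs only if $|S\cap A|<u$, and then reads $|S|<2u$ elements. In both cases all $a$ points enter $A$, which proves the second claim. A point enters $A$ only once, so the values of $a$ sum to at most $|A|$.

Now consider the bucket in which the algorithm halts, if there is one. In this case the final $A$ has size $K$. Decoding reads $u\le|S\cap A|<K$ elements. A scan ends by the time it has seen $K$ acceptable points, so it passes at most $K+f$ elements.

At most $2F+3|A|$ elements are thus needed. Headers and block boundaries add $O(1)$ reads per bucket. □

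The tables of [10] form a cover.

**Fact 2** *Given an $(r_1,r_2,p_1,p_2)$-sensitive family, let $k=\lceil\log_{1/p_2}m\rceil$ and $l=\lceil p_1^{-k}\rceil$. There is an $(O(l),O(lm))$-cover for $r_1,r_2$.*

**Proof:** Build $l$ independent tables. In each, concatenate $k$ functions from the family, and map the result to one of $m$ slots by a universal hash function. The buckets are the contents of the slots, and the directory is an array of their addresses. A query lists its own slot in each table.

A near point is missed with probability at most $(1-p_1^k)^l\le1/e$, which gives P1. In one table, a far point shares the slot of $q$ with probability at most $p_2^k+1/m\le2/m$. Each table therefore contributes at most $2B$ far points in expectation, which gives P2. For P3, evaluate the hash functions on the given point. □

Here $l\le m^\rho/p_1+1$. The factor $1/p_1$ comes from rounding $k$, which [10] leaves implicit.

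**Theorem 1** *Given an $(r_1,r_2,p_1,p_2)$-sensitive family, let $l$ be as in Fact 2. For every integer $j\ge1$ there is an index of $O(jlm)$ blocks with the following property. For any $q$ and $K$, let $t$ be the smaller of $K$ and the number of acceptable points. The query solves the $(r_1,r_2,K)$-Neighbor problem with probability at least $1-t2^{-j}$, and its expected number of block reads is at most*

$$O(jl)+3t/B.$$

**Remark 1** *Taking $K=j=1$ gives the bounds of Theorem 1 of [10], in expectation. Taking $j=\lceil\log_2 4K\rceil$ gives success probability $3/4$. Repetition does not multiply the term $3t/B$.*

**Proof:** Build $j$ independent covers by Fact 2, and run Collect once, on the concatenation of their lists. We always have $|A|\le t$, so P2 and Lemma 1 give the cost.

Fix $K$ near points, or all the near points if there are fewer. We have fixed at most $t$ points. By P1, with probability at least $1-t2^{-j}$ each of them lies in a bucket of the concatenated list. Suppose that this happens. If the algorithm halts with $|A|=K$, its answer is correct. Otherwise Lemma 1 puts all the fixed points in $A$. There are then fewer than $K$ of them, so they are all the near points. □

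## 4 Data-Dependent Buckets

We now construct covers with the exponents of [3]. The guarantee proved there is that some acceptable point is returned. We need more: each near point must be reached, and few far points may be met, even when acceptable points crowd the buckets. We therefore give a complete construction.

Call a random map $\varphi$ from the metric space to unit vectors, of some fixed dimension, an *$(r_1,r_2,p_1,p_2)$-sensitive embedding* if $\mathbb E\langle\varphi(x),\varphi(y)\rangle$ is at least $p_1$ at distance at most $r_1$, and at most $p_2$ at distance more than $r_2$.

**Theorem 2** *Suppose that the space has an $(r_1,r_2,p_1,p_2)$-sensitive embedding, and let $\alpha=(p_1-p_2)/(1-p_2)$. Let $\varepsilon>0$, and let $\rho_q,\rho_u\ge0$ satisfy*

$$\sqrt{\rho_q}+\alpha\sqrt{\rho_u}\ \ge\ \sqrt{1-\alpha^2}. \tag{3}$$

*Then every database has an $\big(O(m^{\rho_q+\varepsilon}),\,O(m^{1+\rho_u+\varepsilon})\big)$-cover for $r_1,r_2$. The constants depend only on $p_1,p_2,\rho_q,\rho_u,\varepsilon$.*

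The proof occupies Sections 4.1 and 4.2.

### 4.1 The Trees

**Parameters.** By decreasing $\rho_q$ and $\rho_u$, we may assume equality in (3). Put

$$b=\alpha+\sqrt{(1-\alpha^2)\rho_u},\qquad J(\theta)=\frac{1+b^2-2\theta b}{1-\theta^2}.$$

Then $1-\alpha b=\sqrt{(1-\alpha^2)\rho_q}$, and so

$$J(\alpha)=1+\rho_u=b^2+\rho_q. \tag{4}$$

Let $\delta=\varepsilon/4$ and $\gamma=(p_1-p_2)/4$. For $\eta>0$ put

$$\alpha'=1-\frac{1-p_1+\eta}{1-p_2-4\eta},\qquad \zeta=\frac{\sqrt{2\eta}}{\gamma^2}.$$

As $\eta\to0$ we have $\alpha'\to\alpha$ and $\zeta\to0$. Fix $\eta$ so small that

$$5\eta\le2\gamma,\qquad J(\alpha')\le J(\alpha)+\frac\delta2,\qquad \frac{1+b^2}{1+\zeta}\ge1+b^2-\delta.$$

A large constant $L$ will be chosen after $\eta$. Set

$$M=\lceil L^{J(\alpha)+\delta}\rceil,\qquad R=\lceil L/\eta\rceil,\qquad h=\lceil\log_L m\rceil.$$

Note that $m\le L^h\le Lm$.

**Embedding.** Concatenate $O(\eta^{-2}\log n)$ independent copies of $\varphi$, and normalize. In geometric formulas we identify each point with the resulting unit vector. The buckets store the original points. Call $x$ *high* if $\langle q,x\rangle\ge p_1-\eta$, and *low* if $\langle q,x\rangle\le p_2+\eta$. By Hoeffding's inequality, a given near point fails to be high with probability at most $1/(4n)$. The same bound holds for a given far point failing to be low.

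**Settings.** A tree node carries a set $Q\subseteq P$ and a subspace $V$ spanned by data points. Write $x=x^\parallel+x^\perp$, where $x^\parallel$ is the orthogonal projection of $x$ on $V$. Two points are *adjacent* if $\langle x^\perp,y^\perp\rangle\ge\eta$.

In each dimension up to $\eta^{-2}$, fix an $\eta$-net of the unit ball. Carry it to $V$ by the Gram–Schmidt basis of the points spanning $V$. A *setting* consists of a net point $z\in V$ and one of the following labels:

- *open*, with $\tau=0$;
- *locked*, with $\tau$ a multiple of $\eta$ in $[0,1]$.

The number of settings is at most a constant $\Gamma$ that depends only on $\eta$.

**Filters.** Given $V$ and $\tau$, the *lift* of a point is $\tilde x=(x^\perp,\sqrt\tau)$. A *filter* is a standard Gaussian vector $g$ in the space of lifts. Let $\lambda=\sqrt{2\ln L}$.

- The filter accepts a data point $x$ if $\|\tilde x\|\ge\gamma$ and $\langle g,\tilde x\rangle\ge\lambda\|\tilde x\|$.
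- It accepts the query if $\|\tilde q\|\ge\gamma$ and $\langle g,\tilde q\rangle\ge b\lambda\|\tilde q\|$.

For each depth of a tree we draw $M$ independent filters. All nodes at that depth share them.

**Construction.** The root has $Q=P$ and $V=\{0\}$. Nodes at depth $h$ are the buckets. Every other node is processed as in Figure 2. If $Q$ ever becomes empty, processing stops and the node has no children.

```
Algorithm Process
Input   a set Q and a subspace V
If the parent is locked
    Inherit its setting
Else
    While a fair coin shows heads
        Draw a pivot y uniformly from Q
        Keep in Q only the points adjacent to y
        V ← V + span(y)
    Draw R pivots from Q, uniformly and independently
    Delete from Q every point adjacent to one of them
    Choose a setting uniformly at random
    Keep in Q only the points whose projection on V is within η of z
Foreach of the M filters of this depth
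    Create a child with subspace V and the points of Q it accepts
```

Figure 2: Construction of one node.

Each toss of heads increases $\|x^\parallel\|^2$, for every retained point $x$, by $\langle x^\perp,y^\perp\rangle^2/\|y^\perp\|^2\ge\eta^2$. A point therefore survives at most $\eta^{-2}$ such tosses on a path from the root. In particular, $\dim V\le\eta^{-2}$ whenever $Q$ is nonempty. The directory record of a node holds its pivots, its setting and the addresses of its children, and takes $O(1)$ blocks.

**Query.** The query traverses the tree depth first and lists the buckets it reaches. It enters each child whose filter accepts it, with one exception. At a locked node it enters no child unless

$$\langle q,z\rangle-\tau\ \ge\ p_2+2\eta. \tag{5}$$

The records on the current path stay in memory. Together with the filters, they determine whether a given point of $P$ belongs to the current bucket. This proves P3.

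The two labels play different roles. An open node thins out all the points that travel with the query. When most of these are acceptable, this may be impossible without losing near points. A locked node thins out only the low points, and the duplicates that remain are left to Lemma 1.

### 4.2 Analysis of the Trees

**Fact 3** *Let $L$ be large enough. A filter accepts a given data point with probability at most $L^{-1}$, and accepts the query with probability at most $L^{-b^2}$. Suppose that both lifts have norm at least $\gamma$, and let $\theta$ be the cosine of their angle. The probability that the filter accepts both is*

- *at most $L^{-1-b^2+\delta}$ if $\theta\le\zeta$;*
- *at least $1/M$ if $\theta\ge\alpha'$.*

**Proof:** Let $X$ and $Y$ be the inner products of $g$ with the normalized lifts of the data point and the query. They are standard normal with correlation $\theta$. The first two bounds follow from $\Pr[X\ge a]\le e^{-a^2/2}$ for $a\ge0$.

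If both are accepted, then $X+bY\ge(1+b^2)\lambda$. For $\theta\le\zeta$ this variable has variance at most $1+b^2+2b\zeta\le(1+b^2)(1+\zeta)$. The probability is therefore at most $L^{-(1+b^2)/(1+\zeta)}\le L^{-1-b^2+\delta}$.

By Slepian's inequality [14], $\Pr[X\ge\lambda,\,Y\ge b\lambda]$ is nondecreasing in $\theta$. At $\theta=\alpha'$, integrate the joint density over $[\lambda,\lambda+1]\times[b\lambda,b\lambda+1]$. This gives at least $L^{-J(\alpha')}e^{-O(\lambda)}$, which exceeds $L^{-J(\alpha)-\delta}\ge1/M$ for large $L$. □

Fix $L$ so that Fact 3 holds and $L^\delta\ge8\Gamma$. This is possible because $\Gamma$ does not depend on $L$.

The deletion step leaves few points that are correlated with the query. Call $x$ *exceptional* if $\langle x^\perp,q\rangle\ge\sqrt{2\eta}$.

**Lemma 2** *When the deletion step is applied to a set $Q$, the expected number of exceptional points that survive is at most $|Q|/L$.*

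**Proof:** Let $S$ be any set of exceptional points, and let $N$ be the number of ordered adjacent pairs in $S\times S$. Since $\|q\|=1$ and all inner products are at most 1,

$$2\eta|S|^2\le\Big\langle\sum_{x\in S}x^\perp,\,q\Big\rangle^2\le\Big\|\sum_{x\in S}x^\perp\Big\|^2\le\eta|S|^2+N.$$

Thus $N\ge\eta|S|^2$, and a uniform pivot from $Q$ is adjacent to at least $\eta|S|^2/|Q|$ points of $S$ in expectation.

Let $s_i|Q|$ be the expected number of exceptional points adjacent to none of the first $i$ pivots. By Jensen's inequality, $s_{i+1}\le s_i-\eta s_i^2$. As long as these numbers are positive, this gives $1/s_{i+1}\ge1/s_i+\eta$. Hence $s_R\le1/(\eta R)\le1/L$. □

**Lemma 3** *(a) At a locked node satisfying (5), every retained low point $x$ has $\langle\tilde x,\tilde q\rangle\le0$.*

*(b) For every high point $x$ and every $V$ of dimension at most $\eta^{-2}$, some setting has the following properties. It retains $x$, and it satisfies (5) if it is locked. The lifts of $x$ and $q$ have norm at least $\gamma$ and cosine at least $\alpha'$.*

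**Proof:** Put $\sigma=\langle q,x^\parallel\rangle-\tau$. Then $\langle\tilde x,\tilde q\rangle=\langle q,x\rangle-\sigma$, and

$$\|\tilde x\|\,\|\tilde q\|\le\frac{\|\tilde x\|^2+\|\tilde q\|^2}{2}=1+\tau-\frac{\|x^\parallel\|^2+\|q^\parallel\|^2}{2}\le1-\sigma.$$

(a) Since $\|x^\parallel-z\|\le\eta$, condition (5) gives $\sigma\ge p_2+\eta\ge\langle q,x\rangle$.

(b) Choose $z$ within $\eta$ of $x^\parallel$. If $\langle q,z\rangle<p_2+2\eta$, take the open label. Otherwise take the locked label, with $\tau$ such that $p_2+2\eta\le\langle q,z\rangle-\tau\le p_2+3\eta$. In both cases $\sigma\le p_2+4\eta$, so

$$\langle\tilde x,\tilde q\rangle\ge p_1-p_2-5\eta\ge2\gamma.$$

Each lift has norm less than 2, so each has norm at least $\gamma$. The cosine is at least

$$\frac{p_1-\eta-\sigma}{1-\sigma}=1-\frac{1-p_1+\eta}{1-\sigma}\ge\alpha'.\qquad\square$$

**Proof of Theorem 2:** Fix the embedding, and consider one tree. The filters of a given depth are independent of the sets and settings at that depth, and of which nodes at that depth the query reaches. By (4) and $L^\delta\ge8$,

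$$2M\le L^{1+\rho_u+2\delta}=L^{b^2+\rho_q+2\delta}.$$

*Space.* The tree has $O(M^h)=O(m^{1+\rho_u+2\delta})$ nodes. By Fact 3, the expected total size of its buckets is at most $n(M/L)^h\le BM^h$.

*Nodes visited.* The expected number of visited nodes at depth $i$ is at most $(ML^{-b^2})^i\le L^{i(\rho_q+2\delta)}$. The sum over $i\le h$ is $O(m^{\rho_q+2\delta})$.

*Far points.* Give each node a weight, determined by the set it receives. If its parent is locked, the weight is the number of low points in that set. Otherwise it is the size of the set. The root has weight $n$.

Consider a visited node of weight $W$ at depth less than $h$. We bound the expected total weight of its visited children.

If the node is locked, either no child is visited or Lemma 3(a) applies. By Fact 3, each low point then contributes at most $ML^{-1-b^2+\delta}$.

If the node is open, then $\langle\tilde x,\tilde q\rangle=\langle x^\perp,q\rangle$. For a point that is not exceptional, either one of the two lifts has norm below $\gamma$, or the cosine is at most $\zeta$. Such a point also contributes at most $ML^{-1-b^2+\delta}$. An exceptional point contributes at most $ML^{-b^2}$. By Lemma 2, the expected number of surviving exceptional points is at most $W/L$.

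Altogether the visited children have expected weight at most

$$2ML^{-1-b^2+\delta}\,W\le L^{\rho_q-1+3\delta}\,W.$$

The weight of a bucket is at least its number of low points. The expected number of low points in the listed buckets is therefore at most

$$nL^{-h}L^{h(\rho_q+3\delta)}=O(Bm^{\rho_q+3\delta}).$$

A far point that is not low occurs at most once in each listed bucket. Over the choice of the embedding, the expected number of such points is at most $1/4$. Our bound on visited nodes holds for every embedding, so these points add $O(m^{\rho_q+2\delta})$.

*Near points.* Let $x$ be high. We follow $x$ and $q$ down from the root. Before each coin toss, one of two cases holds.

1. At least a $1/(2R)$ fraction of $Q$ is adjacent to $x$. With probability at least $1/(4R)$, the coin shows heads and $x$ is retained. As long as $x$ is retained, this case arises at most $\eta^{-2}$ times on the whole path.
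2. A smaller fraction is adjacent to $x$. With probability at least $1/(4\Gamma)$, the coin shows tails, none of the $R$ pivots is adjacent to $x$, and the setting is the one from Lemma 3(b).

If this setting is locked, it is inherited together with $V$, and keeps its properties at all greater depths. Under such a setting, Fact 3 shows that some filter accepts both $x$ and $q$ with probability at least $1-(1-1/M)^M>1/2$. We continue in the first such child. Multiplying the conditional probabilities, $x$ lies in a listed bucket with probability at least

$$(4R)^{-1/\eta^2}(8\Gamma)^{-h}\ \ge\ (4R)^{-1/\eta^2}(Lm)^{-\delta}=\Omega(m^{-\delta}).$$

*The cover.* Take $O(m^\delta)$ independent trees over the same embedding, enough to list each high point with probability at least $3/4$. A near point is high with probability at least $3/4$, so P1 holds. The bounds above are multiplied by $O(m^\delta)$. Since $4\delta=\varepsilon$, they give P2 and the space bound. Property P3 was shown in Section 4.1. □

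### 4.3 Nearest Neighbors in $l_1$ and $l_2$

To pass from a fixed radius to nearest neighbors we try a geometric sequence of radii, as in [10]. We keep the set $A$ from one radius to the next, so that the output is paid for only once.

**Theorem 3** *Fix $p\in\{1,2\}$, $c>1$, $\varepsilon>0$, and $\rho_q,\rho_u\ge0$ satisfying (2). Let the data and the queries lie in $\{1,\dots,C\}^d$ under the $l_p$ norm. There is an index of expected size $O(m^{1+\rho_u+\varepsilon}\log n\,\log(Cd))$ blocks with the following properties, for every query $q$ and every $K\le n$.*

*(a) It solves $c$-approximate $K$-NNS with probability at least $3/4$. The expected number of block reads is at most*

$$O\big(m^{\rho_q+\varepsilon}\log(2K)\log(Cd)\big)+3K/B.$$

*(b) It finds the exact $K$ nearest neighbors with probability at least $1-1/n$. The expected number of block reads is at most*

$$O\big(m^{\rho_q+\varepsilon}\log n\,\log(Cd)\big)+3t/B,$$

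*where $t$ is the number of points within $c\,d_K$ of $q$.*

*In particular, one may take $\rho_q=\rho_u=1/(2c^p-1)$.*

**Proof:** Let $1<c'<c$ and $\kappa>0$. For a radius $r$, let $v$ have independent coordinates with characteristic function $\exp(-\kappa|\xi|^p/r^p)$. These are Cauchy variables for $p=1$ and Gaussian variables for $p=2$. The map $\varphi(x)=(\cos\langle v,x\rangle,\sin\langle v,x\rangle)$ satisfies

$$\mathbb E\langle\varphi(x),\varphi(y)\rangle=\exp\big(-\kappa\|x-y\|_p^p/r^p\big).$$

It is thus an $(r,\,c'r,\,e^{-\kappa},\,e^{-\kappa c'^p})$-sensitive embedding.

As $\kappa\to0$ and $c'\to c$, its parameter $\alpha$ tends to $1-c^{-p}$. At this value, (3) is the same as (2). We can therefore fix $\kappa$ and $c'$ so that (3) holds with $\rho_q+\varepsilon/2$ in place of $\rho_q$. Theorem 2, applied with $\varepsilon/2$, then gives an $(O(m^{\rho_q+\varepsilon}),O(m^{1+\rho_u+\varepsilon}))$-cover for $r,c'r$, with constants independent of $r$.

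Put $r^{(i)}=(c/c')^i/(2c)$ for $i=0,1,\dots$, up to the first value that is at least $Cd$. There are $O(\log(Cd))$ radii. For each, build $\lceil\log_2(4n^2)\rceil$ independent covers with coded buckets. This gives the space bound.

A query runs Collect once, through the radii in increasing order, using $j$ covers per radius. Fix $K$ nearest points $y_1,\dots,y_K$, in order of distance. Let $\mathcal E$ be the event that each $y_k$ lies in a bucket listed for the first radius that is at least $d_k$. By P1, $\Pr[\mathcal E]\ge1-K2^{-j}$.

(a) Take $j=\lceil\log_2 4K\rceil$, and output $A$ sorted by distance. The cost follows from P2 and Lemma 1.

Assume $\mathcal E$. By Lemma 1 the algorithm halts with $|A|=K$, say at radius $r^{(i)}$. All points of $A$ are within $c'r^{(i)}$ of $q$. If $i=0$, this is less than 1, so they are at distance zero and the answer is exact.

Let $i\ge1$ and $k\le K$. If $d_k\le r^{(i-1)}$, then $y_1,\dots,y_k$ entered $A$ at earlier radii, and the $k$th output is within $d_k$. Otherwise the $k$th output is within $c'r^{(i)}=c\,r^{(i-1)}<c\,d_k$.

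(b) Use all the covers, so that $\mathcal E$ fails with probability at most $1/(4n)$. Run Collect with the limit $n$ in place of $K$. Stop after the first radius $r^{(i)}$ at which $A$ has $K$ points within $r^{(i)}$, and output the $K$ closest points of $A$.

Under $\mathcal E$, the run ends no later than the first radius that is at least $d_K$. It can end earlier only with $A=P$. In either case $A$ contains $y_1,\dots,y_K$. As in (a), all points of $A$ are within $c\,d_K$, so $|A|\le t$. If $\mathcal E$ fails we still have $|A|\le n$, which adds $O(1)$ to the expected cost. Lemma 1 and P2 finish the proof. □

## 5 Previous Work

Locality-sensitive hashing is due to Indyk and Motwani [11], and its analysis for disk blocks to [10]. Andoni and Razenshteyn [4] obtained the exponent $1/(2c^p-1)$. Andoni, Laarhoven, Razenshteyn and Waingarten [3] proved the trade-off (2) for a single neighbor, with a matching lower bound in a model of hashing algorithms. That model does not include coded blocks, so we make no optimality claim for our search term.

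The closest work on reporting many neighbors is [1]. Besides the product bound (1), it shows that multi-probing brings the time close to $n^\rho+K$ for certain data-independent families. Aumüller, Christiani, Pagh and Silvestri [5] limit duplicates by designing families whose collision probability is nearly flat at small distances. Both papers bound processor time, which we do not. Theorem 1 instead requires nothing of the family beyond sensitivity.

In external memory, Goswami, Jacob and Pagh [9] return $K$ approximate neighbors in Hamming space with about $K/B$ reads, using polynomial space. They also prove lower bounds for exact search when points are indivisible. Theorem 3 has the same dependence on $K$ at every point of the curve (2), including space $\tilde O(m^{1+\varepsilon})$.

Several of our tools are borrowed:

- Fact 1 is a form of the characteristic polynomial method of Minsky, Trachtenberg and Zippel [12].
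- Gaussian filters with unequal thresholds come from [3, 7], following [6].
- Removing clusters around data points, and the Cauchy–Schwarz argument in Lemma 2, follow [4].
- Bounding the number of refinements by the growth of a projection is the argument of weak regularity [8]. Andoni, Jiang and Zharkov [2] recently used a regularity lemma for related search problems.
- The embedding in Theorem 3 is the random feature map of [13], which [7] also uses for similarity search.

Our contribution is the use of reconciliation inside a hash index, a cover that keeps the data-dependent exponents when acceptable points are numerous, and the resulting additive bounds.

## 6 Conclusions

We have shown that a hash index on disk need not pay repeatedly for the same neighbor. Provided that the answer fits in main memory, $K$ approximate neighbors cost $O(K/B)$ block reads on top of $O(\log 2K)$ searches for one. This holds for every sensitive family, and for $l_1$ and $l_2$ it holds along the data-dependent trade-off, up to an arbitrarily small loss in the exponents.

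The scheme of Section 3 needs only a second copy of each bucket. The constants in Section 4 are very large, and we have implemented neither scheme.

Three questions remain open. Our query tests each known point against each listed bucket, and we do not know whether processor time can be made additive with the same exponents. We do not know whether the bounds survive when main memory is much smaller than the answer. Finally, we have not proved that coding is necessary. A lower bound for indexes that store points verbatim would settle this.
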